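# A Short Proof of the Differences-In-Q's Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Differences-In-Q's (DQ) estimator of Farias, Li, Peng and Zheng corrects an A/B test for interference carried by the state of a Markov chain. Their main theorem says that DQ is asymptotically normal, with limiting standard deviation of order at most $(1-\lambda)^{-5/2}\log(1/\rho_{\min})$. Here $\lambda$ is the mixing rate and $\rho_{\min}$ is the smallest stationary probability. We give a short proof from the law of large numbers and central limit theorem for finite chains. One summation by parts reduces the estimator to a sample average, and mean-square estimates bound its variance. Under the same hypotheses, the argument improves the bound to order $(1-\lambda)^{-1}$, with no dependence on $\rho_{\min}$. This exponent is optimal.

## 1 Introduction

In a marketplace experiment, treated and control customers draw on the same supply, so treating one customer changes what later customers see. A plain comparison of average outcomes can then be badly biased [1]. Farias, Li, Peng and Zheng [4] model the shared supply as the state of a Markov decision process (MDP), and propose comparing estimated $Q$-values instead of outcomes. The bias of this DQ estimator is quadratic in the effect of treatment on transitions. Their main result, Theorem 2 of [4], shows that its variance stays moderate even when some states are very rarely visited.

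**The Existing Proof:** We are aware of no proof of this theorem other than the original, which has two parts. The first writes DQ as a function of empirical transition matrices, differentiates that function through a group inverse, and applies the delta method and a linearization lemma. The second bounds the derivative at every state, using an "entry-wise non-expansive lemma". That lemma produces the factor $\log(1/\rho_{\min})$.

**Our Contributions:** We replace both parts by one decomposition. Code the treatment as $w=\pm2$. Along a transition $s\to s'$, we write

$$w=z(s')-z(s)+\xi,\qquad \mathsf E[\xi\mid s']=0.$$

*The function $z$ records what the state remembers of past assignments, and $\xi$ is what it forgets in one step.*

**1. Normality:** Adding one of the equations that define the fitted value function $\hat V$ changes its multiplier in the estimator from $w$ to $\xi$. Since $\xi$ is orthogonal to every function of $s'$, consistency of $\hat V$ is all we need. Nothing is differentiated.

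**2. Variance:** The variance depends on $z$ and $\xi$ only through mean-square bounds, each a short calculation. No entry-wise bound on $z$ is needed.

**3. Sharpness:** The resulting bound on the standard deviation is linear in the mixing time (**Theorem 2**). A two-state chain attains this order (**Theorem 3**).

### 1.1 An Illustrative Example

Suppose that the state is the list of the last $n$ assignments, $s_t=(w_{t-n},\dots,w_{t-1})$. The chain mixes exactly in $n$ steps, and $\rho_{\min}=2^{-n}$. Let $z(s_t)$ be the sum of the list. Then

$$\xi_t=w_t+z(s_t)-z(s_{t+1})=w_{t-n}$$

is the assignment just dropped from the list, and it is independent of $s_{t+1}$.

The root mean square of $\xi$ is $2$, and that of $z$ is $2\sqrt n$. The maximum of $|z|$ is much larger: it is $2n=2\log_2(1/\rho_{\min})$, attained at two exponentially rare states. Lemma 2 shows that the two root-mean-square estimates hold for every MDP, up to a constant and with the mixing time in place of $n$.

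### 1.2 Related Literature

The model, the estimator and the bias bound are from [4]. Our function $z$ also appears in the appendix of [4], where its maximum is bounded. It is the derivative of the log stationary distribution with respect to the treatment probability. Morimura et al. [12] characterized that derivative through the backward chain, as we do.

Our other tools also have precedents. The decomposition of $w$ is Gordin's martingale–coboundary decomposition [6]. Lemma 1 is a form of the classical covariance inequality for uniformly mixing sequences [7]. The bound on $z$ is in the spirit of the path-space information bounds of [3]. Canceling the first-order effect of a fitted function is the principle behind doubly robust estimation [2]; see [9] for policy gradients and [13] for the link with tabular least-squares estimators. Our contribution is to combine these ideas into a short analysis of DQ that gives the sharp order.

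The closest later work is by Johari, Peng and Xing [8]. They interpret DQ as a policy gradient and study an estimator based on $k$-step sums of rewards. Under a one-step contraction assumption, they prove a variance bound that is quadratic in the mixing time when $k$ is of that order. They also prove a central limit theorem. Their estimator and its target differ from those treated here. Monte Carlo and doubly robust variants of DQ appear in [5], and exact variances for gradient estimators in a queue appear in [10].

## 2 Model

The state space $\mathcal S$ is finite. Action $a\in\{0,1\}$ has transition matrix $P_a$ and reward $r_a(s)=r(s,a)$, and $r_{\max}=\max_{s,a}|r(s,a)|$. The experiment chooses each action by an independent fair coin and observes the transitions $X_t=(s_t,a_t,s_{t+1})$ for $1\le t\le T$. The initial distribution is arbitrary.

The states follow $P=(P_0+P_1)/2$. As in [4], this chain is irreducible. Let $\rho$ be its stationary distribution and $\rho_{\min}=\min_s\rho(s)>0$.

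**Assumption 1 (Mixing time).** *For some $C\ge1$ and $\lambda\in[0,1)$, we have $d_{\rm TV}(P^k(s,\cdot),\rho)\le C\lambda^k$ for all $s$ and $k$.*

Let $m$ be the least positive integer with $\max_s d_{\rm TV}(P^m(s,\cdot),\rho)\le1/16$. Since $\lambda\le\exp(\lambda-1)$,

$$m\le\left\lceil\frac{\ln(16C)}{1-\lambda}\right\rceil\le\frac{4+\ln C}{1-\lambda}.$$

**Notation.** Expectations always refer to the stationary chain. We write $(s,a,s')$ for one transition, $r=r(s,a)$, and $w=4a-2$. For a function $h$ of a transition, set

$$h_t=h(X_t),\qquad \langle h\rangle=\frac1T\sum_{t=1}^Th_t,\qquad \|h\|=(\mathsf Eh^2)^{1/2}.$$

For a function $f$ on $\mathcal S$, $\|f\|$ is the $L^2(\rho)$ norm. We call $f$ *centered* if $\rho^\top f=0$.

**Limit Theorems.** The sequence $X_t$ is a finite, irreducible, aperiodic chain on the triples with $P_a(s,s')>0$. We use the standard limit theorems for such chains [11, Chapter 17]. For every $h$ and every initial distribution, $\langle h\rangle\to\mathsf Eh$ almost surely, and $\sqrt T(\langle h\rangle-\mathsf Eh)\overset d\to\mathcal N(0,\sigma(h)^2)$, where

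$$\sigma(h)^2=\lim_{T\to\infty}T\operatorname{Var}\langle h\rangle=\operatorname{Var}(h_1)+2\sum_{k\ge1}\operatorname{Cov}(h_1,h_{1+k}).\tag{1}$$

The first expression shows that $\sigma(h+\tilde h)\le\sigma(h)+\sigma(\tilde h)$.

## 3 The Differences-In-Q's Estimator

### 3.1 The Idealized Estimator

Let $\bar r=(r_0+r_1)/2$. The average reward and value functions of the experiment are

$$\eta=\rho^\top\bar r,\qquad V=\sum_{k\ge0}P^k(\bar r-\eta),\qquad Q(s,a)=r(s,a)-\eta+(P_aV)(s).$$

The target of DQ, denoted $\mathsf E_{\rho_{1/2}}[\hat{\rm ATE}_{\rm DQ}]$ in [4], is

$$\tau=\sum_s\rho(s)\big(Q(s,1)-Q(s,0)\big)=\mathsf E\big[w\,(r-\eta+V(s'))\big].\tag{2}$$

It approximates the average treatment effect ${\rm ATE}=\rho_1^\top r_1-\rho_0^\top r_0$, where $\rho_a$ is stationary for $P_a$. We include the bias bound of [4] for completeness; the main proof does not use it.

**Theorem 1 (Bias).** *If $d_{\rm TV}(P_1(s,\cdot),P_0(s,\cdot))\le\delta$ for all $s$, then $|{\rm ATE}-\tau|\le32\,m^2\delta^2r_{\max}$.*

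### 3.2 The Estimator Computed from Data

Following [4], let $(\hat V,\hat\eta)$ be any minimizer of

$$\sum_{x\in\mathcal S}\Big(\sum_{t:\,s_t=x}\big[r(s_t,a_t)-\hat\eta+\hat V(s_{t+1})-\hat V(s_t)\big]\Big)^2.\tag{3}$$

Let $\hat Q(s,a)=r(s,a)-\hat\eta+(\hat P_a\hat V)(s)$, where $\hat P_a$ is the empirical transition matrix of action $a$. With $T_a=\{t\le T:a_t=a\}$, the DQ estimator is

$$\hat\tau=\frac1{|T_1|}\sum_{t\in T_1}\hat Q(s_t,1)-\frac1{|T_0|}\sum_{t\in T_0}\hat Q(s_t,0).\tag{4}$$

Almost surely, both groups are nonempty for all large $T$.

**Theorem 2 (Variance and asymptotic normality).** *Under Assumption 1, $\sqrt T(\hat\tau-\tau)\overset d\to\mathcal N(0,\sigma_{\rm DQ}^2)$, where*

$$\sigma_{\rm DQ}\le28\,m\,r_{\max}\le\frac{28\,(4+\ln C)}{1-\lambda}\,r_{\max}.$$

This implies Theorem 2 of [4]. Indeed, if $|\mathcal S|\ge2$, then $\ln(1/\rho_{\min})\ge\ln2$, and so

$$\sigma_{\rm DQ}\le41\,(4+\ln C)\Big(\frac1{1-\lambda}\Big)^{5/2}\ln\Big(\frac1{\rho_{\min}}\Big)\,r_{\max}.$$

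If $|\mathcal S|=1$, then $\hat\tau=\tau$ and both sides are zero.

### 3.3 A Mixing Estimate

**Lemma 1.**

*(a) Every centered $f$ satisfies $\|P^mf\|\le\frac12\|f\|$ and $\sum_{k\ge0}\|P^kf\|\le2m\|f\|$. The same holds for $\|\cdot\|_\infty$. In particular, $I-P$ is invertible on centered functions, and $\|V\|_\infty\le4m\,r_{\max}$.*

*(b) Every function $h$ of a transition satisfies $\sigma(h)\le\sqrt{1+4m}\,\|h\|$.*

*Proof.* (a) We have $\sum_y|P^m(x,y)-\rho(y)|\le1/8$, so Cauchy–Schwarz gives

$$(P^mf)(x)^2=\Big(\sum_y\big(P^m(x,y)-\rho(y)\big)f(y)\Big)^2\le\frac18\sum_y\big(P^m(x,y)+\rho(y)\big)f(y)^2.$$

Averaging over $x\sim\rho$, or maximizing over $x$, gives the factor $\frac12$ in each norm. Now $P$ preserves centering and increases neither norm. Hence the $k$th term of the series is at most $2^{-\lfloor k/m\rfloor}$ times the norm of $f$, and these factors sum to $2m$.

(b) We may assume $\mathsf Eh=0$. Then $f(x)=\mathsf E[h\mid s=x]$ is centered and $\|f\|\le\|h\|$. By the Markov property, for $k\ge1$,

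$$\operatorname{Cov}(h_1,h_{1+k})=\mathsf E\big[h_1\,(P^{k-1}f)(s_2)\big]\le\|h\|\,\|P^{k-1}f\|.$$

Insert this in (1) and apply (a). ∎

### 3.4 Proof of Theorem 1

This is the perturbation argument of [4]. Put $Gf=\sum_{k\ge0}P^k(f-\rho^\top f)$ and $K=\frac12(P_1-P_0)G$. Lemma 1 gives $\|Kf\|_\infty\le4m\delta\|f\|_\infty$. Multiplying $f-\rho^\top f=(I-P)Gf$ by $\rho_a^\top=\rho_a^\top P_a$ gives

$$\rho_1^\top f=\rho^\top f+\rho_1^\top Kf,\qquad\rho_0^\top f=\rho^\top f-\rho_0^\top Kf.$$

Using each identity twice,

$${\rm ATE}=\rho^\top\big(r_1-r_0+K(r_0+r_1)\big)+\rho_1^\top K^2r_1-\rho_0^\top K^2r_0.$$

The first term is $\tau$, because $K(r_0+r_1)=(P_1-P_0)V$. The other two are each at most $(4m\delta)^2r_{\max}$ in absolute value. ∎

### 3.5 Proof of Theorem 2

We first construct the decomposition described in the introduction.

**Lemma 2.** *There is a centered function $z$ such that $\xi=w+z(s)-z(s')$ satisfies $\mathsf E[\xi\mid s']=0$. Moreover,*

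$$\|\xi\|=2,\qquad\sigma\big(\xi V(s')\big)\le2\|V\|_\infty,\qquad\|z\|\le4\sqrt m.$$

*Proof.* The adjoint of $P$ in $L^2(\rho)$ is $(P^*f)(x)=\mathsf E[f(s)\mid s'=x]$. Since $I-P$ is invertible on centered functions, so is $I-P^*$. The function $g(x)=\mathsf E[w\mid s'=x]$ is centered, so there is a centered $z$ with $z=g+P^*z$. This equation says exactly that $\mathsf E[\xi\mid s']=0$.

Both sides of $w+z(s)=\xi+z(s')$ are sums of orthogonal terms, and $z(s)$ and $z(s')$ have equal norms. Hence $\|\xi\|=\|w\|=2$.

Given $s_{t+1}$, the transition $X_t$ is independent of $X_{t+1},X_{t+2},\dots$. Thus $\xi_t$ is orthogonal to every bounded function of those later transitions. In particular, the variables $\xi_tV(s_{t+1})$ have mean zero and are uncorrelated. By (1),

$$\sigma\big(\xi V(s')\big)=\|\xi V(s')\|\le2\|V\|_\infty.$$

Finally, multiply the identity $z(s_{m+1})=z(s_1)+\sum_{t=1}^m(w_t-\xi_t)$ by $z(s_{m+1})$ and take expectations. The $\xi_t$ drop out by the same orthogonality. Lemma 1(a) and the independence of the $w_t$ give

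$$\|z\|^2=\mathsf E\big[z(s_1)\,(P^mz)(s_1)\big]+\mathsf E\Big[z(s_{m+1})\sum_{t=1}^mw_t\Big]\le\tfrac12\|z\|^2+2\sqrt m\,\|z\|.$$

So $\|z\|\le4\sqrt m$. ∎

**Consistency.** Consider the linear equations in $(\hat V,\hat\eta)$

$$\big\langle f(s)\,(r-\hat\eta+\hat V(s')-\hat V(s))\big\rangle=0\quad\text{for all }f:\mathcal S\to\mathbb R,\qquad\langle\hat V(s)\rangle=0.\tag{5}$$

It suffices to let $f$ range over indicators of states, so this is a square system. Its coefficients converge almost surely to those of

$$\rho(x)\,(\bar r-\hat\eta+P\hat V-\hat V)(x)=0\quad(x\in\mathcal S),\qquad\rho^\top\hat V=0.$$

The limiting system has the unique solution $(V,\eta)$: summing over $x$ gives $\hat\eta=\eta$, and Lemma 1(a) then gives $\hat V=V$. Therefore, almost surely, (5) has a unique solution for all large $T$, and that solution converges to $(V,\eta)$.

This solution makes (3) zero. So every minimizer of (3) agrees with it, up to a constant added to $\hat V$. Such a constant cancels in (4), and we may assume (5).

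**Summation by Parts.** Put $\hat q=r-\hat\eta+\hat V(s')$. By the definition of $\hat P_a$, the two sums in (4) equal $\sum_{t\in T_1}\hat q_t$ and $\sum_{t\in T_0}\hat q_t$. Taking $f=1$ in (5) shows that they add to zero, so they equal $\pm T\langle w\hat q\rangle/4$. Hence

$$\hat\tau=\frac{T^2}{4|T_0||T_1|}\langle w\hat q\rangle=\frac{\langle w\hat q\rangle}{1-\langle w\rangle^2/4}=\langle w\hat q\rangle+O_p(1/T).$$

In particular, consistency and (2) give $\hat\tau\to\tau$ in probability.

Now add equation (5) with $f=z$. Writing $u=w+z(s)=\xi+z(s')$, we get

$$\langle w\hat q\rangle=\big\langle u\hat q-z(s)\hat V(s)\big\rangle=\big\langle u\,(r-\hat\eta)+\xi\,\hat V(s')\big\rangle+\big\langle z(s')\hat V(s')-z(s)\hat V(s)\big\rangle.$$

The last average telescopes, so it is $O_p(1/T)$. Replacing $(\hat V,\hat\eta)$ by $(V,\eta)$ in the other average changes it by

$$(\hat\eta-\eta)\langle u\rangle-\sum_{x\in\mathcal S}\big(\hat V(x)-V(x)\big)\big\langle\xi\,\mathbf 1\{s'=x\}\big\rangle.$$

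The functions $u$ and $\xi\,\mathbf 1\{s'=x\}$ have mean zero, so their averages are $O_p(T^{-1/2})$. Their coefficients tend to zero. We conclude that

$$\hat\tau=\langle\psi\rangle+o_p(T^{-1/2}),\qquad\psi=u\,(r-\eta)+\xi\,V(s').\tag{6}$$

Since $\hat\tau\to\tau$, we have $\mathsf E\psi=\tau$. The central limit theorem for $\psi$ now gives asymptotic normality, with $\sigma_{\rm DQ}=\sigma(\psi)$.

**Bounding $\sigma_{\rm DQ}$.** Lemma 2 gives $\|u\|^2=4+\|z\|^2\le4(1+4m)$, and $|r-\eta|\le2r_{\max}$. Apply Lemma 1(b) to the first term of $\psi$ and Lemma 2 to the second:

$$\sigma_{\rm DQ}\le2r_{\max}\sqrt{1+4m}\,\|u\|+2\|V\|_\infty\le4(1+4m)\,r_{\max}+8m\,r_{\max}\le28\,m\,r_{\max}.\qquad∎$$

## 4 The Price of Slow Mixing

The remaining power of $1/(1-\lambda)$ cannot be lowered, even with $C$ and $\rho_{\min}$ fixed.

**Theorem 3 (Sharpness).** *For every $\lambda\in[0,1)$, there is an MDP satisfying Assumption 1 with $C=1$, $r_{\max}=1$ and $\rho_{\min}=1/2$, for which $\sigma_{\rm DQ}\ge2/(1-\lambda)$.*

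*Proof.* Take $\mathcal S=\{-1,1\}$ and $r(s,a)=s$. Under either action, let the state change sign with probability $(1-\lambda)/2$. The distance to stationarity after $k$ steps is $\lambda^k/2$. We have $\eta=0$, $V(s)=s/(1-\lambda)$ and $z=0$, so (6) gives $\psi=w\,(s+s'/(1-\lambda))$.

The assignments are independent of the whole state sequence, so the $\psi_t$ have mean zero and are uncorrelated. Since $\mathsf E[ss']=\lambda$,

$$\sigma_{\rm DQ}^2=4\Big(1+\frac{2\lambda}{1-\lambda}+\frac1{(1-\lambda)^2}\Big)\ge\frac4{(1-\lambda)^2}.\qquad∎$$

## 5 Discussion: Deterministic Weights

The theorem in [4] is stated for the estimator (4), while its appendix computes with the weights $2/T$ in place of $1/|T_a|$. Our proof covers these weights too. Under the normalization in (5), the resulting estimator is exactly $\langle w\hat q\rangle$, so it has the same limit law.

With deterministic weights, the additive constant in $\hat Q$ matters. Shifting $\hat Q$ by $c_T$, where $c_T\to c$ in probability, replaces $\psi$ by $\psi+cw$. This changes the limiting standard deviation by at most $2|c|$. For $c=\eta$, the function $\psi+cw$ agrees with the linearization found in [4], up to a constant and a telescoping term, and the bound becomes $30\,m\,r_{\max}$.

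## 6 Conclusion

Splitting each assignment into a remembered and a forgotten part reduces DQ to the sample average (6). The same splitting bounds the variance of that average. This proves the main theorem of [4], and shows that the worst-case limiting standard deviation of DQ is linear in the mixing time, however rare the rarest state is.
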